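# Christoffel functions of hyperbolic crosses and a sampling measure for all lower sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Christoffel Least Squares algorithm of Narayan, Jakeman and Zhou samples a bounded domain from its pluripotential equilibrium measure, whatever the polynomial index set. We ask which measure is correct when the domain is not a product and the index set is not of total degree. On bounded convex, Lipschitz or semialgebraic domains with a bounded, continuous, positive weight, we prove that the Christoffel densities of hyperbolic crosses converge to an explicit density $\nu$. It is obtained by drawing the coordinates in random order, each from the univariate equilibrium measure of its remaining range. On boxes, the standard simplex and $C^2$ convex bodies of positive curvature, and for a class of weights that includes the uniform one, $\nu$ also dominates the Christoffel density of every lower set. The constant depends on the dimension, domain and weight, but not on the set. Hence $O(N\log N)$ samples from $\nu$ give stable least squares on any given lower set of size $N$. A modified density does the same on every convex polytope. In contrast, equilibrium sampling for hyperbolic crosses on the uniformly weighted $d$-ball, $d\ge2$, is unstable even with $N^{d-\varepsilon}$ samples.

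## 1. Introduction and main results

We study least-squares approximation of a function on a bounded domain $D\subset\mathbb R^d$ from random point values, with the error measured in $L^2_w$ for a probability density $w$. In uncertainty quantification, constraints between parameters often make $D$ a non-product set. Total-degree spaces are also often too large, and are replaced by spaces $P_\Lambda$ indexed by a sparser lower set $\Lambda$ of size $N$. The standard example is the hyperbolic cross
$$H_k=\Big\{\alpha\in\mathbb N_0^d:\ \prod_j(\alpha_j+1)\le k+1\Big\}.$$

Let $K_\Lambda$ be the diagonal of the reproducing kernel of $P_\Lambda$ in $L^2_w$, and call $wK_\Lambda/N$ the *Christoffel density*. Any density that dominates it up to a constant gives stable weighted least squares from $O(N\log N)$ samples [9]. For total degree, the Christoffel density converges weakly to the pluripotential equilibrium measure $\mu_D$ [7]; see [12, 13] for local results. This motivates the Christoffel Least Squares (CLS) algorithm [16], which samples from $\mu_D$ and uses the weights $N/K_\Lambda$. CLS is proposed for general index sets, and on a cube with the uniform weight the product arcsine measure does serve all of them (cf. [17]). Our question is: *which measure plays this role on other domains?*

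For dilates of a fixed convex index set there is a pluripotential theory [4, 6]. For non-convex index sets, [14] studies extremal functions and root asymptotics of $K_\Lambda$. We know of no earlier limit theorem for the Christoffel density of hyperbolic crosses on a non-product domain. For general lower sets, [3] proves that $O(N^2\log N)$ uniform samples suffice under a rectangle condition that excludes balls and simplices. The methods of [2, 10, 15] reach $O(N\log N)$ by computing a new density numerically for each $\Lambda$.

Our answer is a density $\nu$ defined by a sampling rule. Put the coordinates in random order. Then draw each one from the univariate equilibrium measure of the set of values it can still take in $D$. On the unit disc this gives
$$\nu(x)=\frac1{2\pi^2\sqrt{1-|x|^2}}\left(\frac1{\sqrt{1-x_1^2}}+\frac1{\sqrt{1-x_2^2}}\right),$$
whereas $\mu_D$ has density $(2\pi)^{-1}(1-|x|^2)^{-1/2}$. The following statement summarizes Theorems 5.1 and 6.3 and Section 7.

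**Theorem.** *Let $d\ge2$, let $D$ be the closure of a bounded open set $U$, and let $w$ be a bounded, continuous, positive probability density on $U$.*

*(a) If $U$ is convex, Lipschitz or semialgebraic, then $wK_{H_k}/|H_k|\to\nu$ almost everywhere and in $L^1(U)$.*

*(b) Let $U$ be the interior of a box, of the standard simplex, or of a convex body with $C^2$ boundary of positive curvature. Suppose that for some $c_w>0$,*
$$w\big(\tfrac{x+y}2\big)\ge c_w\,w(x),\qquad x,y\in U.\tag{1}$$
*Then, with the supremum taken over all lower sets and $C=C(D,c_w)$,*
$$\nu\le\sup_\Lambda\frac{wK_\Lambda}{|\Lambda|}\le C\nu\quad\text{on }U.$$

*(c) Let $D$ be the unit ball, $w$ uniform and $\varepsilon>0$. For large $k$, the CLS Gramian for $H_k$ with at most $N^{d-\varepsilon}$ samples has condition number at least $\exp(N^{\varepsilon/(2d)})$, with probability at least $0.99$.*

Condition (1) holds for the uniform weight and for products of nonnegative powers of positive concave functions. Part (b) says that $\nu$ serves all lower sets, and that up to a constant it is the smallest density dominating all their Christoffel densities. The upper bound comes from a pointwise estimate valid on every convex body (Theorem 6.1), which also yields a single sampling density for each convex polytope. Our constants grow very rapidly with $d$, so these are results for fixed dimension.

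## 2. Setup

Throughout, $d$, $U$, $D$ and $w$ are as in the first sentence of the theorem. When $D$ is called a convex body, $U$ is its interior. Boxes have sides parallel to the axes.

### 2.1. Lower sets

A finite nonempty $\Lambda\subset\mathbb N_0^d$ is *lower* if $\beta\le\alpha\in\Lambda$ implies $\beta\in\Lambda$. We put $N=|\Lambda|$ and
$$P_\Lambda=\operatorname{span}\{x^\alpha:\alpha\in\Lambda\},\qquad K_\Lambda(x)=\max_{0\ne p\in P_\Lambda}\frac{p(x)^2}{\|p\|_w^2}.$$
This is the space used on irregular domains in [3]. For product weights and tensor bases it is also the space used in [16]. It is invariant under translations and dilations, and $\int wK_\Lambda=N$.

For a permutation $\sigma$ of $\{1,\dots,d\}$, let $\theta_\sigma(\Lambda)$ be the proportion of $\alpha\in\Lambda$ with $\alpha_{\sigma(1)}>\dots>\alpha_{\sigma(d)}$. For $M\ge3$ set
$$\Gamma^M_\sigma=\{\alpha:\ \alpha_{\sigma(d)}\ge M,\ \ \alpha_{\sigma(j)}\ge M\alpha_{\sigma(j+1)}\text{ for }j<d\},\qquad \Gamma^M=\bigcup_\sigma\Gamma_\sigma^M .$$
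A sequence of lower sets $\Lambda_k$ is *separated* if $|\Lambda_k\cap\Gamma^M|/|\Lambda_k|\to1$ for every $M$. In words, the entries of a typical index are large and of different orders of magnitude.

### 2.2. Iterated equilibrium measures

For $x\in U$ and $A\subset\mathbb R^d$, define the range of the $j$th coordinate in the order $\sigma$, given the earlier ones, by
$$I_j^\sigma(x;A)=\{y_{\sigma(j)}:\ y\in A,\ y_{\sigma(i)}=x_{\sigma(i)}\text{ for all }i<j\}.$$
Call $x$ *regular* if $I_j^\sigma(x;D)\setminus I_j^\sigma(x;U)$ is finite for all $\sigma$ and $j$. Then $I_j^\sigma(x;D)$ is a finite union of closed intervals and points, with $x_{\sigma(j)}$ in its interior. Call $U$ *admissible* if almost every point of $U$ is regular.

In a convex $U$ every point is regular. In general, the set difference above is the intersection of an axis-parallel line with the boundary of a coordinate projection of $U$. If $U$ is semialgebraic, this boundary is semialgebraic of lower dimension. If $U$ is Lipschitz, the projection has the cone property, and so is a finite union of Lipschitz domains [1, Theorem 4.8]. In both cases almost every such line meets the boundary in a finite set, so $U$ is admissible.

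Write $\omega_I$ for the density of the logarithmic equilibrium measure of $I\subset\mathbb R$. At regular points define
$$\nu_\sigma(x)=\prod_{j=1}^d\omega_{I_j^\sigma(x;D)}\big(x_{\sigma(j)}\big),\qquad \nu=\frac1{d!}\sum_\sigma\nu_\sigma .$$
For admissible $U$, integrating in the order $x_{\sigma(d)},\dots,x_{\sigma(1)}$ gives $\int_U\nu_\sigma=1$.

## 3. Iterated arcsine least squares

If $D$ is convex, each range is an interval $[l_j,u_j]$, and
$$\nu_\sigma(x)=\prod_{j=1}^d\frac1{\pi g_j^\sigma(x)},\qquad g_j^\sigma(x)=\sqrt{(x_{\sigma(j)}-l_j)(u_j-x_{\sigma(j)})}.\tag{2}$$
This leads to the following method, which does not require $K_\Lambda$.

> **Algorithm 1** (convex $D$).
> 1. Generate $z_1,\dots,z_S$ independently. For each sample, choose $\sigma$ uniformly. For $j=1,\dots,d$, find $[l_j,u_j]$ and set coordinate $\sigma(j)$ to $\frac12(l_j+u_j)+\frac12(u_j-l_j)\cos t_j$, with the $t_j$ independent and uniform on $[0,\pi]$.
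> 2. Return $\tilde f\in P_\Lambda$ minimizing $\sum_s\frac{w(z_s)}{\nu(z_s)}\,|f(z_s)-\tilde f(z_s)|^2$.

Step 1 does not involve $\Lambda$. The table compares the densities on three standard domains.

| Domain | $\pi^d\nu_{\rm id}$ | Density of $\mu_D$, up to a constant |
|---|---|---|
| $[-1,1]^d$ | $\prod_j(1-x_j^2)^{-1/2}$ | $\prod_j(1-x_j^2)^{-1/2}$ |
| Unit ball | $\prod_j(1-x_1^2-\dots-x_j^2)^{-1/2}$ | $(1-x_1^2-\dots-x_d^2)^{-1/2}$ |
| Standard simplex | $\prod_j[x_j(1-x_1-\dots-x_j)]^{-1/2}$ | $[x_1\cdots x_d(1-x_1-\dots-x_d)]^{-1/2}$ |

On the ball, $\nu_\sigma$ is uniform in a system of spherical angles. Sampling of this kind was used for spherical harmonics in [18].

## 4. Background

### 4.1. Least squares stability

Draw $S$ independent samples from a density $\rho$, and let $\tilde f$ be the least-squares fit with weights $w/\rho$. Let $\mathbf G$ be the Gramian of a $w$-orthonormal basis of $P_\Lambda$ for the form $S^{-1}\sum_s(w/\rho)(z_s)\,p(z_s)^2$.

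**Theorem 4.1** ([9]; in this form, [10, Lemma 2.1 and Theorem 2.3]). *Suppose that $wK_\Lambda\le C_*N\rho$ almost everywhere, $0<\delta<1$, and $S\ge10\,C_*N\log(2N/\delta)$. Then $\|\mathbf G-\mathbf I\|\le\frac12$ with probability at least $1-\delta$. If $|f|\le L$ and $\tilde f_L$ is $\tilde f$ truncated to $[-L,L]$, then*
$$\mathbb E\|f-\tilde f_L\|_w^2\le\Big(1+\frac{4C_*N}S\Big)\min_{p\in P_\Lambda}\|f-p\|_w^2+4L^2\delta .$$

### 4.2. Univariate results

Let $I$ be a finite union of compact intervals and points, and let $t$ be interior to $I$. We use the following standard facts [19]. The density $\omega_I$ is positive and continuous at $t$, and $\omega_I(t)$ decreases when $I$ is enlarged. Moreover, $\omega_E(t)\to\omega_I(t)$ as $\eta\to0$ in each of two cases:

- $E$ is the closed $\eta$-neighbourhood of $I$;
- $E$ is $I$ minus the open $\eta$-neighbourhood of a finite set not containing $t$.

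If $E$ is a finite union of nondegenerate compact intervals, let $\psi_n^E$ be the orthonormal polynomials for Lebesgue measure on $E$. At every interior point $t$ [22, 25],
$$\frac1n\sum_{m<n}\psi_m^E(t)^2\to\omega_E(t).\tag{3}$$

We also use van der Corput's lemma [24, Chapter VIII]. For a smooth real $\phi$ on an interval, $|\int e^{i\phi}|\le3/\lambda$ if $\phi'$ is monotone and $|\phi'|\ge\lambda$. If instead $|\phi''|\ge\lambda$, then $|\int e^{i\phi}|\le8\lambda^{-1/2}$.

## 5. Asymptotics of the Christoffel function

**Theorem 5.1.** *Let $U$ be admissible and let $\Lambda_k$ be a separated sequence of lower sets. Then*
$$\frac{wK_{\Lambda_k}}{|\Lambda_k|}-\sum_\sigma\theta_\sigma(\Lambda_k)\,\nu_\sigma\longrightarrow0$$
*at every regular point and in $L^1(U)$.*

Near a given point we compare $D$ with $d!$ different product sets, one for each ordering. None of them need contain $D$. The comparison works because localization in a variable of high degree overcomes growth in all variables of much lower degree. Two of the devices are familiar: localization by fast decreasing polynomials [25], and the use of the total mass to turn a one-sided bound into a limit [6].

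### 5.1. Almost orthonormal polynomials

Fix a regular point and $0<\varepsilon\le\frac14$. After a translation and a dilation, the point is $0$ and $D\subset[-1,1]^d$. For $i=\sigma(j)$, let $E_i^\sigma$ be the closed $\eta$-neighbourhood of $I_j^\sigma(0;D)$. Choose $\eta\le1$ so small that
$$\prod_i\omega_{E_i^\sigma}(0)\ge(1-\varepsilon)\nu_\sigma(0)\quad\text{for all }\sigma.\tag{4}$$
Next choose $0<r\le\eta$ such that $Q=[-r,r]^d\subset U$, $w\le(1+\varepsilon)w(0)$ on $Q$, and
$$y\in D,\quad |y_{\sigma(i)}|\le r\ \text{ for all } i<j\quad\Longrightarrow\quad y_{\sigma(j)}\in E^\sigma_{\sigma(j)}.\tag{5}$$
This is possible because $D$ is compact. In this section the constants $C,c>0$ may depend on these choices, but not on $M$ or on degrees.

Each $E=E_i^\sigma$ contains $[-r,r]$, so $\|\psi_n^E\|_{L^2[-r,r]}\le1$. Expanding in the Legendre polynomials of $[-r,r]$ gives
$$|\psi_n^E|\le C^n\quad\text{on }[-2,2],\qquad n\ge1.\tag{6}$$

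Fix a smooth $\chi$ supported in $[-r/2,r/2]$, with $0\le\chi\le1$ and $\chi(0)=1$. There are polynomials $q_n$ of degree at most $\varepsilon n$ such that
$$|q_n-\chi|\le Cn^{-2}\ \text{ on }[-r,r],\qquad |q_n(t)|\le Ce^{-cn}\ \text{ for }r\le|t|\le2.\tag{7}$$
To construct them, take a Jackson approximant of $\chi$ on $[-2,2]$ of degree at most $\varepsilon n/2$. Multiply it by the polynomial $t\mapsto\Pr\{\mathrm{Bin}(m,t^2/4)\le mr^2/8\}$, where $m=\lfloor\varepsilon n/4\rfloor$. This factor lies in $[0,1]$. By Hoeffding's inequality it is exponentially close to $1$ for $|t|\le r/2$, and to $0$ for $r\le|t|\le2$.

For $\alpha\in\Gamma_\sigma^M$ define
$$\Psi_\alpha(y)=\prod_{i=1}^dq_{\alpha_i}(y_i)\,\psi_{\alpha_i}^{E_i^\sigma}(y_i).$$

**Lemma 5.2.** *If $M$ is large enough, every finitely supported real vector $\gamma=(\gamma_\alpha)_{\alpha\in\Gamma^M}$ satisfies*
$$\Big\|\sum_\alpha\gamma_\alpha\Psi_\alpha\Big\|_w^2\le(1+2\varepsilon)\,w(0)\,|\gamma|^2,$$
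*where $|\gamma|$ is the Euclidean norm.*

*Proof.* Normalize $|\gamma|=1$. Below, $o(1)$ refers to $M\to\infty$ and is uniform in $\gamma$.

*Step 1: inside $Q$.* For $E=E_i^\sigma$, define operators $A,A_0:\ell^2(\{n\ge M\})\to L^2[-r,r]$ by $Ae_n=q_n\psi_n^E$ and $A_0e_n=\chi\psi_n^E$. Orthonormality gives $\|A_0\|\le1$. By (7), the squared Hilbert–Schmidt norm of $A-A_0$ is at most $C\sum_{n\ge M}n^{-4}=o(1)$. Taking tensor products, we find that $\sum_{\alpha\in\Gamma_\sigma^M}\gamma_\alpha\Psi_\alpha$ is within $o(1)$ in $L^2(Q)$ of
$$f_\sigma(y)=\sum_{\alpha\in\Gamma_\sigma^M}\gamma_\alpha\prod_i\chi(y_i)\psi_{\alpha_i}^{E_i^\sigma}(y_i),$$
and that $\sum_\sigma\|f_\sigma\|_{L^2(Q)}^2\le1$.

*Step 2: different orderings.* For $\sigma\ne\tau$,
$$\int f_\sigma f_\tau=\sum_{\alpha\in\Gamma^M_\sigma,\ \beta\in\Gamma^M_\tau}\gamma_\alpha\gamma_\beta\prod_iX_i(\alpha_i,\beta_i),\qquad X_i(n,m)=\int\chi^2\psi_n^{E_i^\sigma}\psi_m^{E_i^\tau}.$$
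Each matrix $X_i$, indexed by $n,m\ge M$, has operator norm at most $1$.

Suppose $n\ge Mm$. Then $q_n^2\psi_m^{E_i^\tau}$ has degree less than $n$. By orthogonality, (6) and (7), for large $M$,
$$|X_i(n,m)|=\Big|\int_{E_i^\sigma}(\chi^2-q_n^2)\,\psi_n^{E_i^\sigma}\psi_m^{E_i^\tau}\Big|\le Cn^{-2}+Ce^{-cn}C^{n/M}\le Cn^{-2}.$$
The case $m\ge Mn$ is symmetric. Let $X_i'$ keep only the entries with $1/M<n/m<M$. The squared Hilbert–Schmidt norm of $X_i-X_i'$ is at most $C\sum_{n\ge M}n^{-3}$. Replacing every $X_i$ by $X_i'$ therefore changes the sum by $o(1)$.

The new sum is zero. Indeed, $\sigma$ and $\tau$ order some pair of coordinates $i,l$ oppositely, so that $\alpha_i\ge M\alpha_l$ and $\beta_l\ge M\beta_i$. Then $(\alpha_i/\beta_i)(\beta_l/\alpha_l)\ge M^2$, and one of these two ratios is at least $M$. Thus $\int f_\sigma f_\tau=o(1)$, and Step 1 gives $\|\sum\gamma_\alpha\Psi_\alpha\|_{L^2(Q)}^2\le1+o(1)$.

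*Step 3: outside $Q$.* Consider one ordering, say $\sigma=\mathrm{id}$. For $y\in D\setminus Q$, let $j$ be the first index with $|y_j|>r$. By (5), $y$ belongs to
$$Y_j=[-r,r]^{j-1}\times\big(E_j^\sigma\setminus[-r,r]\big)\times[-1,1]^{d-j}.$$
Fix $\alpha_j=n$ and $\alpha_{j+1},\dots,\alpha_d\le n/M$, and sum over the first $j-1$ indices. In the first $j-1$ variables this sum has bounded $L^2$ norm, by Step 1. The $j$th factor has norm at most $Ce^{-cn}$ by (7). The remaining factors contribute at most $C^{dn/M}$ by (6). The triangle inequality gives
$$\Big\|\sum_{\alpha\in\Gamma_\sigma^M}\gamma_\alpha\Psi_\alpha\Big\|_{L^2(Y_j)}\le C\sum_{n\ge M}n^de^{-cn}C^{dn/M}=o(1).$$
Since $w$ is bounded, and $w\le(1+\varepsilon)w(0)$ on $Q$, the lemma follows. ∎

### 5.2. Proof of Theorem 5.1

*Lower bound.* Put $\lambda=1+\varepsilon$ and $J_m=\{n\in\mathbb N:\lambda^m\le n<\lambda^{m+1}\}$. By (3), as $m\to\infty$,
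$$\sum_{n\in J_{m-2}}\psi_n^E(0)^2\sim\lambda^{-2}\,\omega_E(0)\,|J_m|.\tag{8}$$

Let $\Lambda$ be any lower set. For each block $\prod_iJ_{m_i}$ that contains some $\beta\in\Lambda\cap\Gamma_\sigma^{2M}$, take the shifted block $\prod_iJ_{m_i-2}$. Let $\Lambda'_\sigma$ be the union of these shifted blocks. An index $\alpha$ in a shifted block satisfies $\lambda\alpha_i<\beta_i<\lambda^3\alpha_i<2\alpha_i$. Hence $\alpha\in\Gamma_\sigma^M$ and $\Psi_\alpha\in P_\Lambda$.

Set $\gamma_\alpha=\prod_i\psi_{\alpha_i}^{E_i^\sigma}(0)$ for $\alpha\in\Lambda'_\sigma$, and let $p=\sum_\sigma\sum_{\alpha\in\Lambda'_\sigma}\gamma_\alpha\Psi_\alpha$. Since $q_n(0)\to1$, we have $p(0)\ge(1-\varepsilon)|\gamma|^2$ for large $M$. Lemma 5.2, (8) and (4) now give
$$w(0)K_\Lambda(0)\ge\frac{(1-\varepsilon)^2}{1+2\varepsilon}|\gamma|^2\ge(1-C_d\varepsilon)\sum_\sigma|\Lambda\cap\Gamma_\sigma^{2M}|\,\nu_\sigma(0).$$
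Here $C_d$ depends only on $d$, and $M$ does not depend on $\Lambda$.

Write $\rho_k=wK_{\Lambda_k}/|\Lambda_k|$ and $\bar\nu_k=\sum_\sigma\theta_\sigma(\Lambda_k)\nu_\sigma$. Since the sequence is separated and $\varepsilon$ is arbitrary, $(\bar\nu_k-\rho_k)_+\to0$ at every regular point.

*Convergence in $L^1$.* These positive parts are dominated by $\sum_\sigma\nu_\sigma$, so their integrals tend to zero. Also $\int\rho_k=1$ and $\int\bar\nu_k\to1$. Hence $\|\rho_k-\bar\nu_k\|_{L^1}\to0$.

*Upper bound.* Let $x$ be regular and $\varepsilon>0$. By Section 4.2, each $I_j^\sigma(x;U)$ contains a finite union of compact intervals whose equilibrium density at $x_{\sigma(j)}$ is arbitrarily close to that of $I_j^\sigma(x;D)$. By compactness, we can choose a finite union of open boxes $U'\ni x$, with $\overline{U'}\subset U$, whose ranges at $x$ contain these sets. We may also arrange that no hyperplane of a face passes through $x$.

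The set $U'$ is admissible, and its ranges are constant near $x$. Its iterated densities $\nu'_\sigma$ are therefore continuous at $x$. By monotonicity we may assume $\nu'_\sigma(x)\le(1+\varepsilon)\nu_\sigma(x)$.

Let $K'_\Lambda$ be the kernel diagonal for $w$ restricted to $U'$. For small $\delta$, all $|h|\le\delta$ and all $y\in U'$, we have $y+h\in U$ and $w(y)\le(1+\varepsilon)w(y+h)$. Applying the definition of $K'_\Lambda$ to $p(\cdot+h)$ gives
$$K_\Lambda(x)\le(1+\varepsilon)K'_\Lambda(x-h).$$
The $L^1$ result applies on $U'$, since multiplying a weight by a constant does not change its Christoffel density. Average over $|h|\le\delta$, and let $k\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. This yields $\limsup_k(\rho_k(x)-\bar\nu_k(x))\le0$. ∎

## 6. Stability for all lower sets

Let $D$ be a convex body and $x\in U$. Consider the possibly degenerate ellipses
$$t\mapsto x+y\sin t+a(1-\cos t)$$
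that lie in $D$ and satisfy $y_{\sigma(i)}=a_{\sigma(i)}=0$ for $i<j$. Let $b_j^\sigma(x)>0$ be the supremum of the velocity component $y_{\sigma(j)}$ over these ellipses.

**Theorem 6.1.** *If $D$ is a convex body and $w$ satisfies (1), then for every lower set $\Lambda$ and every $x\in U$,*
$$w(x)K_\Lambda(x)\le\frac{C_d}{c_w}\,|\Lambda|\sum_\sigma\prod_{j=1}^d\frac1{b_j^\sigma(x)},$$
*where $C_d$ depends only on $d$.*

We construct a function of small $L^2$ norm that reproduces $P_\Lambda$ at $x$. The construction uses inscribed ellipses, as in Bernstein inequalities [8, 20], and Smolyak's sums of dyadic differences [23]. Different orderings need different ellipses. We join them by a Boolean sum [11] of convolutions, whose support stays in $D$ by convexity.

### 6.1. Multipliers along an ellipse

Fix a real Schwartz function $\varphi$ with $\int\varphi(u)e^{itu}\,du=1$ for $|t|\le1$. For $n\ge1$ and $A,B\in\mathbb R$, set
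$$\Phi_n(A,B)=\int_{\mathbb R}\varphi(u)e^{i\phi(u)}\,du,\qquad\phi(u)=A\sin\frac un+B\Big(1-\cos\frac un\Big).$$
Define $\Delta_0=\Phi_1^4$, and $\Delta_m=\Phi_{2^m}^4-\Phi_{2^{m-1}}^4$ for $m\ge1$.

**Lemma 6.2.** *The Taylor series of $\Delta_m$ at the origin has no terms of degree less than $\lfloor2^{m-1}\rfloor$, and $\sum_m\Delta_m=1$ coefficientwise. Moreover, for a constant $C$ depending only on $\varphi$,*
$$\sum_{m\ge0}|\Delta_m(A,B)|\le C,\qquad|\Delta_m(A,B)|\le C(1+2^{-m}|A|)^{-2}.\tag{9}$$

*Proof.* Every trigonometric polynomial $T$ of degree at most $n$ satisfies $\int\varphi(u)T(u/n)\,du=T(0)$. Hence $\int\varphi\,\phi^l=0$ for $1\le l\le n$, and $\Phi_n-1$ has no terms of degree at most $n$. This proves the first sentence.

Put $s=|A|/n+|B|/n^2$. Clearly $|\Phi_n|\le C$. Since $|\phi(u)|\le s(|u|+u^2)$, also $|\Phi_n-1|\le Cs$. We claim that $|\Phi_n|\le Cs^{-1/2}$ for $s\ge1$. The identities
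$$A=n\phi'\cos\tfrac un-n^2\phi''\sin\tfrac un,\qquad B=n\phi'\sin\tfrac un+n^2\phi''\cos\tfrac un$$
give $s\le(3+|u|)\max(|\phi'(u)|,|\phi''(u)|)$.

Cut the interval between $0$ and $u$ at the zeros of $\phi''$ and of $\phi'\pm\phi''$. These are nonzero sinusoids of period $2\pi n$, so there are $O(1+|u|)$ pieces. On each piece $\phi'$ is monotone, and one of $|\phi'|$, $|\phi''|$ is at least $s/(3+|u|)$ throughout. Van der Corput's lemma gives
$$\Big|\int_0^ue^{i\phi}\Big|\le C(3+|u|)^2s^{-1/2}.$$
Integration by parts against $\varphi$ proves the claim.

Let $s_m$ be the value of $s$ for $n=2^m$, so that $2s_m\le s_{m-1}\le4s_m$. The three bounds on $\Phi_n$ imply $|\Delta_0|\le C(1+s_0)^{-2}$, and $|\Delta_m|\le C\min(s_m,s_m^{-2})$ for $m\ge1$. Both inequalities in (9) follow. ∎

### 6.2. Proof of Theorem 6.1

Constants now depend only on $d$. Put $\kappa=1/(8d\cdot d!)$.

*One ordering.* Take $\sigma=\mathrm{id}$; the other orderings are treated by relabelling. For each $j$, choose an ellipse $(y^j,a^j)$ as above with $y^j_j\ge b_j^\sigma(x)/2$. Let $\mathcal M$ be the set of $\mathbf m\in\mathbb N_0^d$ for which some $\alpha\in\Lambda$ satisfies $\lfloor2^{m_j-1}\rfloor\le d\alpha_j$ for all $j$. Define
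$$F_\sigma(\xi)=\sum_{\mathbf m\in\mathcal M}\ \prod_{j=1}^d\Delta_{m_j}(\kappa\,\xi\cdot y^j,\ \kappa\,\xi\cdot a^j),\qquad\xi\in\mathbb R^d.$$

The integer boxes $\{\beta:\lfloor2^{m_j-1}\rfloor\le\beta_j<2^{m_j}\}$ are disjoint, and each has at least $2^{m_1+\dots+m_d-d}$ elements. If $\mathbf m\in\mathcal M$, every element of its box satisfies $\lfloor\beta/(2d)\rfloor\in\Lambda$. Therefore
$$\sum_{\mathbf m\in\mathcal M}2^{m_1+\dots+m_d}\le(4d)^dN.$$
The substitution $A_j=\kappa\,\xi\cdot y^j$ is triangular, with determinant $\kappa^d\prod_jy_j^j$. Thus (9) yields
$$\|F_\sigma\|_\infty\le C,\qquad\|F_\sigma\|_{L^1}\le CN\prod_jb_j^\sigma(x)^{-1}.\tag{10}$$

Now let $\alpha\in\Lambda$ satisfy $\alpha_1\ge\dots\ge\alpha_d$, and let $\beta\le\alpha$. In the product indexed by any $\mathbf m\in\mathbb N_0^d$, the $j$th factor depends only on $\xi_j,\dots,\xi_d$. If $\xi^\beta$ occurs in the Taylor series of this product, Lemma 6.2 forces
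$$\lfloor2^{m_j-1}\rfloor\le\beta_j+\dots+\beta_d\le d\alpha_j\quad\text{for all }j,$$
so $\mathbf m\in\mathcal M$. The sum of the products over all $\mathbf m$ is $1$. Hence no divisor of $\xi^\alpha$ occurs in $1-F_\sigma$.

*All orderings.* Set
$$F=1-\prod_\sigma(1-F_\sigma).$$
Every $\alpha\in\Lambda$ is nonincreasing in some order $\sigma$, and the corresponding factor contains no divisor of $\xi^\alpha$. So $\xi^\alpha$ does not occur in $1-F$. By (10) we have $|F|\le C$ and $|F|\le C\sum_\sigma|F_\sigma|$, whence
$$\|F\|_{L^2}^2\le CN\sum_\sigma\prod_jb_j^\sigma(x)^{-1}.\tag{11}$$

Each function $\Phi_n(\kappa\,\xi\cdot y^j,\kappa\,\xi\cdot a^j)$ is the Fourier transform of a finite signed measure on $\kappa(D-x)$. The function $F$ is a finite linear combination of products of at most $4d\cdot d!$ of them. Since $D-x$ is convex and contains $0$, $F$ is the transform of a measure supported in $\frac12(D-x)$. By Plancherel's theorem this measure has a density $h\in L^2$, with $\|h\|_{L^2}^2=(2\pi)^{-d}\|F\|_{L^2}^2$.

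The Taylor coefficients of $F$ show that $\int z^\alpha h(z)\,dz=\delta_{\alpha,0}$ for $\alpha\in\Lambda$. By translation invariance, $p(x)=\int p(x+z)h(z)\,dz$ for all $p\in P_\Lambda$. Finally, Cauchy–Schwarz and (1) give
$$p(x)^2\le\|h\|_{L^2}^2\int_{(x+D)/2}p^2\le\frac{\|h\|_{L^2}^2}{c_w\,w(x)}\,\|p\|_w^2 .$$
Together with (11), this proves the theorem. ∎

### 6.3. A single sampling density

**Theorem 6.3.** *Let $w$ satisfy (1). In both statements below, $C_*$ depends only on $D$ and $c_w$.*

*(i) If $D$ is a box, the standard simplex, or a convex body with $C^2$ boundary and positive principal curvatures, then*
$$\nu\le\sup_\Lambda wK_\Lambda/|\Lambda|\le C_*\nu\quad\text{on }U.$$

*(ii) If $D$ is a convex polytope, there is a probability density $\rho$ such that $wK_\Lambda\le C_*|\Lambda|\rho$ almost everywhere, for all lower sets $\Lambda$. It is an average of finitely many densities (2) of subpolytopes.*

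*Proof.* For the lower bound in (i), apply Theorem 5.1 to the sets $\{\alpha:\alpha_{\sigma(j)}\le k^{d+1-j}\text{ for all }j\}$. They are separated and have $\theta_\sigma\to1$. So the supremum is at least $\nu_\sigma$ for each $\sigma$.

For the upper bounds we compare $b_j^\sigma$ with $g_j^\sigma$ and apply Theorem 6.1. Take $\sigma=\mathrm{id}$. Both quantities increase with the domain.

*Polytopes.* Call a set a *cell* if it has the form
$$\{x:\ l_j(x_1,\dots,x_{j-1})<x_j<u_j(x_1,\dots,x_{j-1})\text{ for all }j\},$$
where $l_j,u_j$ are affine, and $l_j<u_j$ wherever the earlier inequalities hold. In a cell write $x_j=l_j+\frac12(u_j-l_j)(1-\cos t_j)$. Varying $t_j$ alone fixes the earlier coordinates and moves the others affinely in $\cos t_j$. This traces a degenerate ellipse in the closed cell, whose $j$th velocity component is the cell's $g_j$. Hence $\prod_jb_j^{-1}$ is at most $\pi^d$ times the density (2) of the cell.

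The interiors of a box and of the standard simplex are single cells for every ordering, which proves (i) for them. Any convex polytope is a finite union of cells, up to a null set. To see this, divide its projection along the last coordinate into convex polytopes over which the top and bottom boundaries are affine, and use induction on $d$. Averaging the densities of all the cells, for all orderings, proves (ii).

*Balls.* For the ball of radius $r$ about $0$ we have $g_j^2=r^2-x_1^2-\dots-x_j^2$. Put $g_0=r$ and write $x_j=g_{j-1}\cos\vartheta$ with $0<\vartheta<\pi$. Keep the earlier coordinates fixed, replace $x_j$ by $g_{j-1}\cos(\vartheta-t)$, and multiply the later coordinates by $\sin(\vartheta-t)/\sin\vartheta$. This ellipse lies in the ball, because $\sum_{i>j}x_i^2\le g_{j-1}^2\sin^2\vartheta$. Its $j$th velocity component at $t=0$ is $g_j$. So $b_j\ge g_j$.

*Curved bodies.* Let the principal radii of curvature lie in $[r_1,r_2]$. Write $x=z-sn$, where $z$ is a nearest boundary point and $n$ is the outer unit normal there. By Blaschke's rolling theorem [21], $D$ contains the ball of radius $r_1$ about $z-r_1n$, and is contained in the ball of radius $r_2$ about $z-r_2n$.

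Suppose $s\le r_1/2$. For either ball, of radius $r$,
$$g_j(x)^2=s(2r-s)+(r-s)^2\sum_{i>j}n_i^2.$$
The value for $r_2$ is at most $(2r_2/r_1)^2$ times the value for $r_1$. Monotonicity and the case of the ball give $b_j\ge\frac{r_1}{2r_2}g_j$ for $D$. If $s>r_1/2$, the same inequality follows from $b_j\ge r_1/2$ and $g_j\le r_2$. ∎

**Corollary 6.4.** *In case (i), for any lower set of size $N$, Algorithm 1 with $S\ge10\,C_*N\log(2N/\delta)$ satisfies both conclusions of Theorem 4.1. In case (ii) the same holds with samples from $\rho$ and weights $w/\rho$.*

One may also keep the CLS weights $N/K_\Lambda$ and change only the sampling density. The stability criterion of [16] is $S/\log S\gtrsim N/\lambda_{\min}(\mathbf R)$, where $\mathbf R$ is the expected Gramian. In case (i), with samples from $\nu$, it is the Gramian for the weight $N\nu/K_\Lambda\ge w/C_*$. Thus $\lambda_{\min}(\mathbf R)\ge1/C_*$ for all lower sets.

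## 7. Examples

### 7.1. Hyperbolic crosses

We have $|H_k|\asymp k\log^{d-1}k$. For fixed $M$, only $O(k\log^{d-2}k)$ indices have an entry less than $M$. Also, at most $Mn$ pairs satisfy $\alpha_i\le M\alpha_j$, $\alpha_j\le M\alpha_i$ and $(\alpha_i+1)(\alpha_j+1)\le n$, since both factors are then at most $\sqrt{Mn}$. Summing over the other entries shows that $O(k\log^{d-2}k)$ indices contain such a pair.

All remaining indices lie in $\Gamma^M$, so $H_k$ is separated. By symmetry $\theta_\sigma(H_k)\to1/d!$, and Theorem 5.1 gives part (a) of the main theorem.

### 7.2. $\ell^p$ index sets

The sets $\Lambda_k^p=\{\alpha:\sum_j\alpha_j^p\le k^p\}$ with $p<1$ are tested in [16] for a product weight. On every admissible domain,
$$\lim_{p\to0}\ \limsup_{k\to\infty}\Big\|\frac{wK_{\Lambda_k^p}}{|\Lambda_k^p|}-\nu\Big\|_{L^1}=0.$$

To prove this, note that as $k\to\infty$ the points $\alpha/k$ equidistribute in $\{t\ge0:\sum t_j^p\le1\}$. For $t$ uniform in that set, $(t_i/t_j)^p$ is distributed as a ratio of independent Gamma$(1/p)$ variables. By the central limit theorem, $\sqrt p\,\log(t_i/t_j)$ tends in law to $\mathcal N(0,2)$ as $p\to0$. Hence $\Lambda_{k_n}^{p_n}$ is separated whenever $p_n\to0$ and $k_n$ is large enough in terms of $p_n$. Theorem 5.1 and a diagonal argument finish the proof.

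### 7.3. Equilibrium sampling on the ball

**Proposition 7.1.** *Let $D$ be the unit ball, let $w$ be uniform, and let the lower set $\Lambda$ contain $(k,0,\dots,0)$. Draw $S$ independent samples from $\mu_D$. With probability at least $0.99$, some $p\in P_\Lambda$ satisfies*
$$\max_s|p(z_s)|\le1,\qquad\|p\|_w^2\ge cS^{-2}\exp(ckS^{-1/d}),$$
*where $c=c(d)>0$. The CLS Gramian then has condition number at least $\|p\|_w^2/N$.*

*Proof.* The density of $\mu_D$ is proportional to $(1-|x|^2)^{-1/2}$ [5], so its first marginal is proportional to $(1-x_1^2)^{(d-2)/2}$. Thus $\mu_D\{x_1>1-h\}\le Ch^{d/2}$. Take $h=c_0S^{-2/d}$ with $c_0\le1$ small. With probability at least $0.99$, no sample lies in this cap.

Let $p(x)=T_k\big((2x_1+h)/(2-h)\big)$, with $T_k$ the Chebyshev polynomial. Then $|p|\le1$ on $D$ outside the cap. On the smaller cap $x_1\ge1-h/2$, which has volume at least $ch^{(d+1)/2}$, we have $p\ge\frac12(1+\sqrt h)^k$. This gives the norm bound.

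The CLS Gramian represents the form $S^{-1}\sum_sNp(z_s)^2/K_\Lambda(z_s)$ in a $w$-orthonormal basis. Since $K_\Lambda\ge1$, its least eigenvalue is at most $N/\|p\|_w^2$. Its trace is $N$, so its largest eigenvalue is at least $1$. ∎

For $H_k$ and $S\le N^{d-\varepsilon}$ we have $kS^{-1/d}\ge cN^{\varepsilon/d}/\log^{d-1}N$, which proves part (c). Changing the weights cannot remove this instability: any method that reproduces $P_\Lambda$ from these samples must return $p$ on data bounded by $1$. By Corollary 6.4, $O(N\log N)$ samples from $\nu$ suffice for the same problem.

## 8. Conclusion

On non-product domains the limiting Christoffel density depends on the shape of the index set. For hyperbolic crosses it is an average of iterated univariate equilibrium measures. On boxes, the standard simplex and positively curved convex bodies, with weights satisfying (1), this one density gives log-linear sample counts for all lower sets.

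We leave three questions open. We do not know whether every convex body has a single density with this property: Theorem 6.1 holds for all of them, but we have proved its right side integrable only in the cases of Theorem 6.3. We have not identified the limit for $\ell^p$ sets with fixed $p<1$. Finally, we have not determined how the best constant $C_*$ grows with $d$.
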